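# On the Cost Functions That Lead to Quadratic Programs: Characterization and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods with $\epsilon$-insensitive, quadratic or Huber costs can be trained by quadratic programming because each of these costs is the optimal value of a convex quadratic program in slack variables. We ask which cost functions of several measurements have this property. A convex function, on a bounded or unbounded domain, has it if and only if it is a piecewise linear function plus a sum of squares of piecewise linear functions. Our main result is that the property is undecidable. From any Turing machine we construct a convex piecewise linear-quadratic cost that has a quadratic programming formulation exactly if the machine halts. The cost has rational coefficients, a fixed number of variables and a bounded number of pieces. In particular, no computable function bounds the size of the smallest formulation.

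## 1 Introduction

Smola and Schölkopf [15] reduce pattern recognition, regression and the inversion of multiple operator equations to a single type of optimization problem. They introduce slack variables for one cost function after another, obtain quadratic programs, and observe that the constructions can be combined. This leaves open how far the method reaches. The question is most natural for multiple operators, where a cost may depend jointly on a function value, its derivatives and the values at virtual examples.

The optimal value of a convex quadratic program is a convex piecewise linear-quadratic function [13]. Costs given in this way, or in the dual form, are the basis of the calculus and solvers of [2]. Cui et al. [4] give algebraic representations of piecewise linear-quadratic functions, which need not be convex programs. Hempel et al. [9] realize prescribed piecewise linear *optimizers*, but do not prescribe the optimal value. Agrawal et al. [1] ask which convex programs reduce to quadratic programs and give a sufficient syntactic test. For semidefinite programming, obstructions to representability were found by Scheiderer [14].

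We prove two results. Theorem 5 characterizes the costs that have a quadratic programming formulation, with no restriction on the domain. Theorem 13 shows that no algorithm can recognize them, even when all pieces of the cost are listed explicitly. Thus no extension of the test in [1] can be complete. We are not aware of an earlier proof of either statement.

Section 2 states the problem, and section 3 contains the characterization and its consequences. In section 4 we prove that it is undecidable whether finitely many local invariances generate only boundedly many virtual examples. Section 5 turns such invariances into a cost function. Appendices A and B contain the two longer proofs of section 3.

## 2 Risk Minimization by Quadratic Programming

In [15] the estimate $f$ is a kernel expansion with coefficients $\alpha$ and offset $b$. The residuals $(\hat A_i f)(\mathbf x_{ij})-y_{ij}$ are affine in $(\alpha,b)$. We collect residuals that belong together into vectors $r_j\in\mathbb R^n$ and consider
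$$R_{reg}=\sum_j c(r_j)+\frac\lambda2\,\alpha^\top D\alpha ,\tag{1}$$
where $D$ is positive semidefinite.

**Definition 1 (Representable Costs)**
*A function $c:\mathbb R^n\to\mathbb R\cup\{\infty\}$, not identically $\infty$, is representable with $m$ inequalities if*
$$c(x)=\inf\{q(x,w):(x,w)\in P\},\tag{2}$$
*where $q$ is a convex polynomial of degree at most two and $P$ is defined by linear equations and $m$ linear inequalities. Real coefficients and any finite number of slack variables $w$ are allowed.*

Substituting (2) into (1) gives a convex quadratic program for all data, kernels, operators and $\lambda\ge0$.

**Example 2 (Common Costs)**
*The $\epsilon$-insensitive cost $|x|_\epsilon=\min\{w:w\ge0,\ w\ge\pm x-\epsilon\}$ is representable. So are Huber's cost $\min_w(w^2/2+|x-w|)$ and the worst-case cost $(\max_i|x_i|_\epsilon)^2$ of a group of virtual examples.*

**Remark 3 (Reproducing the Estimate)**
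*It does not help to ask only for the same estimate. If two closed proper convex costs give the same minimizer of $c(\alpha-y)+|\alpha|^2/2$ for all $y$, they have the same proximal map and hence differ by a constant.*

Polyhedra are closed and convex, and $|\cdot|$ is the Euclidean norm. A map on a polyhedron $X$ is *piecewise linear* (PL) if $X$ is a finite union of polyhedra, called cells, on which it is affine. A function is *piecewise linear-quadratic* (PLQ) if it has degree at most two on each cell. Such maps are continuous on $X$. Costs equal $\infty$ outside their domain $X$. Passing to the affine hull, we may assume that $X$ and its cells have full dimension.

We use the Frank–Wolfe theorem [7]: a quadratic polynomial, convex or not, that is bounded below on a nonempty polyhedron attains its infimum there.

**Lemma 4 (Structure of Optimal Values)**
*If $c$ is representable with $m$ inequalities, then its domain is a polyhedron, and on it*
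$$c=t+|z|^2\tag{3}$$
*for a real PL function $t$ and a vector-valued PL map $z$ with at most $2^m$ common cells.*

**Proof:** The domain is a projection of $P$. Write $q=\ell+|L|^2$ with $\ell$ affine and $L$ linear. The infimum in (2) is attained. By strict convexity of the square, $L$ has the same value $z(x)$ at all minimizers, and then $\ell$ has the same value $t(x)$.

For each of the $2^m$ complementarity patterns, the Karush–Kuhn–Tucker conditions define a polyhedron. Its image under $(x,\ell,L)$ is a polyhedron contained in the graph of $(t,z)$, hence the graph of an affine map. These images cover the graph. ∎

Call a segment *flat* if $c$ is finite and affine on it. Along any segment, (3) gives $c''=2|z'|^2$ almost everywhere. Hence $z$ is constant on flat segments. Conversely, two points of one cell with the same value of $z$ span a flat segment.

## 3 A Characterization of Representable Costs

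The functions $t$ and $z$ in (3) have no convexity properties, so (3) is not itself a convex formulation. Nevertheless the converse of Lemma 4 holds.

**Theorem 5 (Characterization)**
*A convex function is representable if and only if its domain is a nonempty polyhedron on which it has the form (3) with $t$ and $z$ piecewise linear.*

The proof is in appendix A. It uses the following result of Zalgaller, Krat and Akopyan; see [12, Corollary 1.3].

**Theorem 6 (Piecewise Linear Isometries)**
*Let the edges of a finite simplicial complex have lengths that make every simplex a nondegenerate Euclidean simplex. Then some continuous map of the complex into a Euclidean space is an affine isometry on each simplex of a finite subdivision.*

**Lemma 7 (Conical Form)**
*Let $F$ be a function on a finite union of polyhedral cones that agrees on each cone with a positive definite quadratic form. Then $F=|w|^2$ for a positively homogeneous PL map $w$.*

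**Proof:** Triangulate the part of the union inside a cube centered at $0$, compatibly with the cones and with $0$ as a vertex. Quadratic forms that agree on a simplex agree on its linear span, so the forms define consistent edge lengths. Apply Theorem 6 and normalize $w(0)=0$. Near $0$ the map is homogeneous and $|w|^2=F$. Extend it homogeneously. ∎

**Corollary 8 (Strictly Convex and Smooth Costs)**
*Every strictly convex PLQ function is representable. So is every finite, differentiable, convex PLQ function.*

**Proof:** In the first case the quadratic part $H_\sigma$ of $c$ on each cell $\sigma$ is positive definite. For large $K$, the function $s^2c(x/s)+Ks^2$ is therefore a positive definite form on the closed cone over $\sigma\times\{1\}$.

These forms agree where the cones meet. This is clear for $s>0$. For a recession direction $v$ of $\sigma$, the value $H_\sigma(v)=\lim c(x+rv)/r^2$ does not depend on $x\in X$, because $c(x+rv)-c(x'+rv)=O(r)$. Lemma 7 gives $c(x)=|w(x,1)|^2-K$, and Theorem 5 applies.

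In the second case the conjugate $c^*$ is PLQ and strictly convex on the relative interior of its domain [13, Theorems 11.13 and 11.14], so the first argument applies to it. Projecting its formulation by $(x,\ell,L)$ gives
$$c^*(y)=\min\{\tau+|u|^2:Gy+Hu+k\tau\le h\}.$$
Quadratic programming duality then yields
$$c(x)=\min\{h\cdot\beta+\tfrac14|H^\top\beta|^2:\ \beta\ge0,\ G^\top\beta=x,\ k\cdot\beta=-1\}.\qquad∎$$

For section 5 we need a geometric form of (3). Consider pairs of points that can be joined by a polygonal chain of flat segments. The *flat diameter* of $c$ is the supremum, over these pairs, of the least number of segments needed.

**Theorem 9 (Bounded Domains)**
*A convex PLQ function with bounded domain is representable if and only if its flat diameter is finite.*

The proof is in appendix B. On unbounded domains there is a further obstruction.

**Example 10 (An Obstruction at Infinity)**
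*Let $\epsilon=1$ and $[x]=\max(-1,\min(1,x))$. The function*
$$c(x,y)=(1+|x|_\epsilon+|y|_\epsilon)^2+x[y]-y[x]+\tfrac12([x]^2+[y]^2)$$
*is convex and has flat diameter one, but it is not representable.*

The function is invariant under quarter turns. It is strictly convex on the central square and on the four half-strips. For $x,y\ge1$ it equals $(x+y-1)^2+x-y+1$. Across the walls $\{x=1,|y|\le1\}$, $\{y=1,x\ge1\}$ and $\{x=1,y\ge1\}$ the normal derivative jumps by $1+y$, $x-1$ and $3y-1$. This proves convexity, and the only flat segments are the parallel ones within each quadrant.

Suppose that (3) holds. Far out in the right half-strip, $z(x,y)=xe+z_0(y)$. Comparing coefficients of $xy$ gives $e\cdot z_0'=1/2$, so $e\cdot(z(r,1)-z(r,-1))=1$ for large $r$. Flatness gives $z(r,1)=z(1,r)$, and similarly in the other quadrants. Hence all four half-strips have the same outward derivative $e$. Summing the increments of $e\cdot z$ once around the origin gives $0=4$.

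## 4 Local Invariances and Virtual Examples

Virtual examples arise by applying invariance transformations to a pattern. Suppose that each transformation is valid only on part of the input space. We ask whether repeated application produces boundedly many patterns.

**Definition 11 (Systems of Local Invariances)**
*A system $S$ in $\mathbb R^p$ consists of a finite set $V$ of states and finitely many rules $(v,v',B,\gamma)$, where $B$ is a polytope and $\gamma$ is a Euclidean isometry. For each $x\in B$, the rule joins the configurations $(v,x)$ and $(v',\gamma x)$ by an undirected edge. The connected components of this graph on $V\times\mathbb R^p$ are the orbits, and $\omega(S)$ is the supremum of their sizes.*

For $p=1$ these are the systems of isometries of [8]. Turing machines below have one binary tape, initially blank.

**Theorem 12 (Orbits and Halting)**
*From a Turing machine $M$ one can compute a system $S_M$ with rational data such that $\omega(S_M)=\infty$ if $M$ does not halt, and $T\le\omega(S_M)<\infty$ if $M$ halts after $T$ steps. The dimension and the states are fixed, and the numbers of rules and facets are bounded independently of $M$.*

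Undecidability proofs for piecewise affine maps [3] read a tape by expanding a coordinate, which an isometry cannot do. We instead let each system simulate a small copy of a larger one. The idea of self-simulation is taken from fixed-point tilings [5], and the closing recursion is of the kind described in [11].

**Proof:**

*Step 1: primitives.* We work in $\mathbb C^d$. Put
$$U=[-\tfrac15,\tfrac15]+i[-\tfrac15,\tfrac15],\qquad g=\tfrac{3+4i}5,\qquad\delta=\tfrac1{25}.$$
For each coordinate $\xi_j$ there are seven *primitives*: multiplication by $g$, addition of $\delta$ or of $i\delta$, and the identity restricted to one of the half-planes $\pm\operatorname{Re}\xi_j\ge0$, $\pm\operatorname{Im}\xi_j\ge0$. Each is restricted so that argument and image lie in $U^d$. Inverses are available because edges are undirected.

Let $T_0$ be one of the two shifts, and define words in the primitives by
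$$T_{k+1}=(gT_kg^{-1})(g^{-1}T_kg)T_k^{-1}.\tag{4}$$
Since $g+g^{-1}-1=1/5$, the word $T_k$ shifts by $5^{-k}\delta$ or $5^{-k}i\delta$. Its length is less than $3^{k+1}$. By induction, executing $T_k^{\pm1}$ never raises $|\xi_j|$ above its initial value by more than
$$\delta+2\delta\sum_{l<k}5^{-l}<0.14.\tag{5}$$

*Step 2: programs.* A *program* $\Pi$ has $d$ counters with values in $\{0,\dots,N\}$ and finitely many states. Each state carries at most one instruction, which names the next state or states. An instruction increments a counter, decrements it, or branches according to whether it is $0$, in $\{1,\dots,N-1\}$, or $N$. The text of $\Pi$ does not depend on $N$. For each primitive $a$ there are two designated states $a^-,a^+$, called *ports*. All ports are distinct.

Define a system $S(\Pi,N)$ with the same states. Put $Z=[0,N]+U$. All rules require argument and image to lie in $Z^d$.

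- Increments and decrements add $\pm1$ to $x_j$.
- A branch gives three identity rules, restricted to $x_j\in U$, $x_j\in[1,N-1]+U$ and $x_j\in N+U$.
- A primitive $a$ acting on coordinate $j$ gives a *port rule* from $a^-$ to $a^+$. It applies $a$ to $x_j$, requires $x_j$ and its image to lie in $U$, and fixes the other coordinates.

Each rule consists of a check that the argument lies in a box, at most one shift or rotation, and a check that the image lies in a box. The endpoints of the boxes are multiples of $1/5$.

*Step 3: a small copy made of primitives.* Let $k$ be minimal with $5^k\ge100N$, and scale $S(\Pi,N)$ by $5^{-k}$. Replace each scaled rule by a path of primitive rules through new states, as follows. A rotation remains a primitive. A shift becomes a power of a word $T_k$. To check one side of a box, shift that side to a coordinate axis by a power of $T_k$, apply a half-plane primitive, and shift back. Call the result $G(\Pi,N)$. Each path has length $O(dN^2)$.

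A configuration can traverse a whole path only if the scaled rule applies to it. Conversely, if the rule applies, all coordinates have modulus at most $0.04$ between consecutive words $T_k^{\pm1}$. By (5) they stay in $U$ throughout, so the path can be traversed.

Since primitives are injective, the graph of $G(\Pi,N)$ arises from the scaled graph by subdividing edges, attaching boundedly many dead ends of bounded length at each configuration, and adding isolated paths of bounded length. The scaled graph has at least one edge. Hence
$$\omega(G(\Pi,N))\ge\omega(S(\Pi,N))+1,\tag{6}$$
and the two sides are finite together.

*Step 4: an algorithm.* Encode pairs $(\Pi,M)$ by odd numbers, by writing out their tables in binary. The numbers of states and counters of $\Pi$ are then at most the length of the code.

Let $N=2^lN_0$, where $N_0$ encodes $(\Pi,M)$. Define a system $G(N)$ as follows. For each primitive it has one *spare rule* between two states used nowhere else. If $M$ does not halt within $l$ steps, it also contains $G(\Pi,2N)$. For an absolute constant $\mu$, its states and rules can be numbered by integers below $N^\mu$.

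Consider the following task. The input is $N$, a primitive $a$, a sign, and an integer $0\le r<(N+1)^\mu$. Select rule number $r$ if it exists and carries the primitive $a$, and the spare rule for $a$ otherwise. Output the number of its first state if the sign is $-$, and of its second state if the sign is $+$.

One fixed Turing machine solves this task in space $O(\log N)$. Decoding $N$ and running $M$ for $l\le\log_2N$ steps fit in this space. The paths of Step 3 can be enumerated with a fixed number of binary counters and the recursion (4), which has depth $O(\log N)$ and stores $O(1)$ bits per level. The constant in the space bound does not depend on $\Pi$, $d$ or $M$.

*Step 5: one fixed program.* Such a Turing machine can be simulated with a fixed number of counters bounded by $N$ (cf. [6]). Its tape is cut into a fixed number of blocks of $\lfloor\log_2N\rfloor$ bits, which are manipulated by doubling and halving. The number $N$ is obtained by counting upwards until a branch detects it.

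Choose $d$ large enough for this simulation and two further banks of $\mu$ counters. Let $\Pi_0$ have a terminal state $*$ without an instruction, and one subroutine starting at each port $a^\pm$. Different subroutines share only the state $*$. The subroutine of $a^\pm$ does the following.

1. It takes $r$, in base $N+1$, from the first of the two banks that does not contain the coordinate on which $a$ acts. It clears all other counters and then moves $r$ to its workspace, using loops that end at a zero branch.
2. It solves the task of Step 4, with $a$ and the sign built into its instructions.
3. It writes the answer into the first bank, clears all other counters, and goes to $*$.

Building in $a$ needs additional states but no additional counters, so the choice of $d$ is not circular. By item 1, every run from a port to $*$ takes a zero branch of every counter.

From now on $N_0$ encodes $(\Pi_0,M)$ and $N=2^lN_0$. We claim that
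$$\omega(S(\Pi_0,N))\ge\omega(G(N)),\tag{7}$$
and that the two sides are finite together.

*Step 6: the orbits.* First omit the port rules, and call the resulting components *blocks*. On a block, $x$ is constant modulo $\mathbb Z^d$, so a block has at most $|V|(N+1)^d$ elements. Each configuration has at most one successor. Thus two configurations lie in the same block exactly if their forward runs meet. In particular, a block contains at most one configuration with state $*$.

Call $x\in Z^d$ *regular* if $x=n+\xi$ with $n\in\{0,\dots,N\}^d$ and $\xi\in U^d$. All rules preserve regularity in both directions. Configurations outside $Z^d$ are isolated.

In an irregular orbit some coordinate never lies in $U$, so no run from a port reaches $*$. Different ports therefore never share a block. The orbit then uses the port rule of at most one primitive $a$. Since $a$ is injective, all its blocks containing $a^-$ have the same $x$ modulo $\mathbb Z^d$, and likewise for $a^+$. Such an orbit has at most $2|V|(N+1)^d$ elements.

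A regular configuration $(a^\pm,n+\xi)$ lies in the block of $(*,n'+\xi)$, where $n'$ encodes the output of Step 4. Both ends of a port edge read the same $r$, and every $r$ occurs. Contracting the regular blocks therefore gives the graph of $G(N)$, up to isolated vertices and repeated edges. This proves the claim.

*Step 7: conclusion.* Put $\omega_l=\omega(S(\Pi_0,2^lN_0))$ and $S_M=S(\Pi_0,N_0)$. If $M$ halts within $l$ steps, $G(2^lN_0)$ has only spare rules, so $\omega_l<\infty$. Otherwise (6) and (7) give $\omega_l\ge\omega_{l+1}+1$, with both sides finite together.

If $M$ halts after $T$ steps, downward induction gives $T\le\omega_0<\infty$. If $M$ never halts, then $\omega_0\ge l$ for every $l$. ∎

## 5 Undecidability of Quadratic Programming Formulations

**Theorem 13 (Undecidability)**
*There are constants $n$, $\nu_0$ and $K_0$ with the following property. From a Turing machine $M$ one can compute a convex PLQ function $c_M:\mathbb R^n\to[0,\infty)$, with $c_M(0)=0$, rational data and at most $\nu_0$ cells, that is representable if and only if $M$ halts. If $M$ halts after $T$ steps, every formulation of $c_M$ has at least $\log_2T-K_0$ inequalities.*

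**Proof:** Start with $S_M$ in $\mathbb R^p$. Replace each rule by a path of three rules, the outer two being identities on $B$ and $\gamma B$. Then there are no loops, and any two states are joined by at most one rule. This does not decrease $\omega$ or affect its finiteness. We build a function whose flat segments follow the edges of this system.

*Plates and bridges.* Let $\mathbb R^n=(\mathbb R^p\times\mathbb R)^V$, with coordinates $(y_v,s_v)$. Let $\iota_v(x)$ equal $(x,1)$ in slot $v$ and zero elsewhere. Choose a cube $U_0$ containing all the sets $B$ and $\gamma B$.

The *plate* of $v$ is $\iota_v(U_0)$. The *bridge* of a rule is the convex hull of $\iota_v(B)\cup\iota_{v'}(\gamma B)$. Let $\Sigma$ be the union of all plates and bridges. Different bridges meet only in plates.

For each $v$ choose a linear map $\zeta_v:\mathbb R^n\to\mathbb R^p$ with
$$\zeta_v(\iota_v(x))=x,\qquad \zeta_v(\iota_{v'}(\gamma x))=x$$
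for every neighbor $v'$, where $\gamma$ is oriented from $v$ to $v'$. On their bridge we have $\zeta_{v'}=\gamma\circ\zeta_v$. Each fiber of $\zeta_v$ in the bridge is convex, and it meets the plates in exactly the two configurations of one edge of the system.

*A triangulation.* Take a box $X\supset\Sigma$ on which $0\le s_v\le1$. Cut it by hyperplanes defining the plates and bridges, and by the hyperplanes $s_v\in\frac18\mathbb Z$. Pass to the barycentric subdivision.

The vertices of a simplex that lie in $\Sigma$ then span a face contained in one plate or bridge. We call these vertices *inner* and the others *outer*. Each $s_v$ varies by at most $1/4$ on the star of a vertex, and every point of $\Sigma$ has some $s_v\ge1/2$. So for each outer vertex $b$ we can choose a state $v(b)$ such that $s_{v(b)}>0$ on the part of $\Sigma$ in its star.

*The function.* Assign squared lengths to the edges by
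$$\ell_{aa'}=|\zeta_v(a)-\zeta_v(a')|^2,\qquad \ell_{ab}=|\zeta_{v(b)}(a)|^2+K,\qquad \ell_{bb'}=2K.$$
Here $a,a'$ are inner and $b,b'$ are outer. In the first formula, $v$ is any state whose plate, or one of whose bridges, contains the edge. The choice does not matter.

Consider one simplex, and let $\zeta$ be such a map $\zeta_v$ for its inner face. On that face $\zeta_{v(b)}$ differs from $\zeta$ by an isometry, so $|\zeta_{v(b)}(a)|=|\zeta(a)-p_b|$ for some point $p_b$. If there is no inner face, put $p_b=0$. For large $K$ there are linearly independent vectors $e_b$ with
$$|e_b|^2=K,\qquad e_b\cdot e_{b'}=\tfrac12|p_b-p_{b'}|^2\quad(b\ne b').$$
The affine map given by $a\mapsto(\zeta(a),0)$ and $b\mapsto(p_b,e_b)$ realizes all the squared lengths. Call a segment in the simplex *null* if this map is constant on it. In barycentric coordinates $\lambda_i$, this means that all outer $\lambda_b$ and the sum $\sum_a\lambda_a\zeta(a)$ are constant.

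Define on $X$
$$c=-\sum_{\text{edges }ij}\ell_{ij}\lambda_i\lambda_j+K'\sum_k|h_k|,$$
where the affine functions $h_k$ define the hyperplanes spanned by the simplices of codimension one. On each simplex the first term differs by an affine function from the squared norm of the map above, so it is convex there. For large $K'$ the jumps of the normal derivatives across all walls are nonnegative. Then $c$ is convex.

Every flat segment of $c$ splits into boundedly many null segments, and conversely. So we may test finiteness of the flat diameter with null segments.

*If $M$ halts.* A chain of null segments preserves all outer coordinates. Suppose that $\lambda_b>0$ on it for some outer $b$. Then it stays in the star of $b$ and preserves $\sum_a\lambda_a\zeta_{v(b)}(a)$. Any two of its points in one simplex thus span a null segment. A shortest chain has at most two vertices in each simplex, so its length is bounded.

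Otherwise the chain lies in $\Sigma$, inside the bridge fibers belonging to one orbit. Since $\omega<\infty$, its ends can be joined by boundedly many null segments. By Theorem 9, $c$ is representable.

*If $c$ is representable with $m$ inequalities.* The map $z$ of Lemma 4 is constant on each orbit. On a plate $c$ is strictly convex. So each of the at most $2^m$ cells contains at most one point of an orbit on each plate, and
$$\omega\le|V|\,2^m .$$
By Theorem 12, $M$ halts after at most $|V|2^m$ steps.

*Extension to $\mathbb R^n$.* Put
$$c_M(x)=\min_{x'\in X}\big(c(x')+K''\|x-x'\|_1\big),$$
where $K''$ exceeds the Lipschitz constant of $c$. This function is finite, convex and PLQ [13, Chapter 11], and it equals $c$ on $X$. It is representable if $c$ is. Conversely, a formulation of $c_M$ gives one of $c$ by adding the $2n$ inequalities of $X$. Finally, subtract a rational supporting affine function at $0$.

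All constants can be chosen rational and computed. The cells of $c_M$ are obtained from the optimality conditions by linear elimination. The dimension and the numbers of hyperplanes at every stage are bounded independently of $M$, and hence so is the number of cells. ∎

## 6 Discussion

For a given size, the existence of a formulation (2) is a first-order statement about the reals and hence decidable. Representability is therefore semidecidable, and by Theorem 13 it is exactly as hard as the halting problem. No computable function of the description of a representable cost bounds the number of inequalities it needs, since such a function would bound halting times. Linear programming behaves quite differently: every convex PL function has an immediate formulation.

The theorem concerns exact formulations. It does not say that these costs are hard to minimize. Moreover, $c_M+\lambda|x|^2$ is representable for every $\lambda>0$ by Corollary 8, and so is every Moreau envelope of $c_M$. The difficulty arises only when a cost has both kinks and flat segments, as the $\epsilon$-insensitive cost does.

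We have not tried to make the dimension in Theorem 13 small. We do not know whether representability is decidable for costs of two or three measurements.

## A Proof of Theorem 5

Necessity is Lemma 4. Conversely, let $c=t+|z|^2$ be convex on $X$. Take as cells the $\nu$ chambers in $X$ of a suitable hyperplane arrangement. Let $t_\sigma,z_\sigma,c_\sigma$ be the polynomials that represent $t,z,c$ on a cell $\sigma$. For $x\in\sigma$ and $x'\in\sigma'$ put
$$\Delta(x,x')=c(x')-c(x)-\nabla c_\sigma(x)\cdot(x'-x),$$
$$E(x,x')=\Delta(x,x')-|z(x')-z(x)|^2=(t-t_\sigma)(x')+2z(x)\cdot(z-z_\sigma)(x').\tag{8}$$
On $\sigma\times\sigma'$ the function $E$ is affine in each argument.

Suppose first that $E\ge0$ for all pairs of cells. The closed convex hull $P$ of the graph of $(t,z)$ is a polyhedron. For $x\in\sigma$, the affine inequality
$$\tau-t_\sigma(x')+2z(x)\cdot(u-z_\sigma(x'))\ge0$$
holds for all $(x',\tau,u)\in P$. At $x'=x$ it gives
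$$\tau+|u|^2\ge\tau+2z(x)\cdot u-|z(x)|^2\ge c(x).$$
Hence $c(x)=\min\{\tau+|u|^2:(x,\tau,u)\in P\}$. It remains to modify $z$ so that $E\ge0$.

**Folding.** A *fold* is a positively homogeneous PL map $\Phi$ between Euclidean spaces with $|\Phi(u)|=|u|$. Its linear pieces on full-dimensional cones are isometries, so it does not increase distances. Compositions of folds are folds.

A *test* consists of polyhedral cones $C,C'$, linear maps $A,A'$ into a Euclidean space $\mathcal H$, and a bilinear form $E$. We require that
$$Q(h,h')=E(h,h')+|Ah-A'h'|^2$$
is nonnegative on $C\times C'$ and vanishes there only if $Ah=A'h'$.

**Lemma 14 (Folding)**
*For finitely many tests with the same $\mathcal H$ there is a fold $\Phi$ such that $|\Phi(Ah)-\Phi(A'h')|^2\le Q(h,h')$ on $C\times C'$ for each test.*

**Proof:** Any fold turns the tests into new ones with the same $Q$. To obtain them, cut the cones into pieces on which $\Phi A$ and $\Phi A'$ are linear, and replace $E$ by
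$$E_\Phi=E+2\,\Phi(Ah)\cdot\Phi(A'h')-2\,Ah\cdot A'h'\ \ge E.$$
We reach $E\ge0$ after finitely many such steps.

*Types of zeros.* At a zero $(p,p')\in C\times C'$ of $Q$ we have $Ap=A'p'$ and $E(p,p')=0$. Therefore
$$Q(p+h,p'+h')=E(h,p')+E(p,h')+Q(h,h'),\tag{9}$$
and the same identity holds with $E$ in place of $Q$. It follows that $E(\cdot,p')\ge0$ on $C$ and $E(p,\cdot)\ge0$ on $C'$. Let $G,G'$ be the faces on which these functionals vanish. Let $J\subset G$ and $J'\subset G'$ be the smallest faces containing $p$ and $p'$.

The test together with $(J,J',G,G')$ is the *type* of the zero. The zeros of one type form a convex set. Let $W$ be its linear span, put $L=\{Ae:(e,e')\in W\}$, and call $\dim L$ the *rank* of the type.

Put $F=G+\operatorname{span}J$ and $F'=G'+\operatorname{span}J'$. These are the faces of the tangent cones at $p$ and $p'$ on which the linear terms in (9) vanish. In particular $Q\ge0$ on $F\times F'$.

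By Hoffman's error bound [10], $\operatorname{dist}(h,F)\le K\,E(h,p')$ on the tangent cone at $p$, and similarly at $p'$. Replacing $h,h'$ by their nearest points in $F,F'$ proves the following statement.

(H) Let $E^\sharp\ge0$ on $F\times F'$, and let $E^\sharp$ be Lipschitz in each argument with constant proportional to the norm of the other. Then $E(h,p')+E(p,h')+E^\sharp(h,h')\ge0$ for all small $h,h'$ in the tangent cones.

Call a type *good* if $E\ge0$ on $F\times F'$, and *bad* otherwise. By (9) and (H), a zero has good type exactly if $E\ge0$ near it. Goodness thus survives folding. If all types are good, then $E\ge0$ near $(0,0)$, and hence everywhere by homogeneity. Otherwise let $k$ be the largest rank of a bad type. It suffices to find a fold after which all bad types have rank below $k$.

*An inequality for a bad type of rank $k$.* Let $y,y'$ be the components of $Ah,A'h'$ orthogonal to $L$. We claim that for some $\eta>0$
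$$E^\sharp(h,h'):=E(h,h')+\max\{0,\ (2-\eta)|y||y'|-2\,y\cdot y'\}\ge0\quad\text{on }F\times F'.\tag{10}$$

Every $(e,e')\in W$ has $e\in\operatorname{span}J$, $e'\in\operatorname{span}J'$ and $Ae=A'e'$. Also $E(e,\cdot)=0$ on $F'$ and $E(\cdot,e')=0$ on $F$. Indeed, these linear conditions hold for every zero of the type. Subtracting such vectors from $h$ and $h'$ separately does not change (10). So we may restrict to the subcones $F_0,F_0'$ on which $Ah=y$ and $A'h'=y'$.

If $h_0\in F$ and $Ah_0=0$, then $E(h_0,\cdot)\ge0$ on $F'$, because $Q(rh_0,h')\ge0$ for all $r>0$. Every $h\in F_0$ can be written as $h_0+h_1$ with $h_0,h_1\in F_0$, $Ah_0=0$ and $|h_1|\le K|Ah|$. To see this, write $h$ in terms of generators of $F_0$ and subtract nonnegative dependencies among their images until none remains. The same holds for $h'$.

By homogeneity it is therefore enough to prove (10) on the compact set
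$$\Omega=\{(h,h')\in F_0\times F_0':\ |y|=|y'|=1,\ |h|,|h'|\le K\}.$$
On $\Omega$ we have $E^\sharp=\max\{E,Q-\eta\}$. By compactness it suffices to show that $E\ge0$ near each point $(h,h')\in\Omega$ with $Q(h,h')=0$.

For any zero $(p,p')$ of our type and small $\varepsilon>0$, the point $(p+\varepsilon h,p'+\varepsilon h')$ is a zero by (9). Along some sequence $\varepsilon\to0$ its type is constant. The span $W_1$ of that type then contains both $(p,p')$ and $(h,h')$. A convex set covered by finitely many subspaces lies in one of them, so we can choose $(p,p')$ such that $W_1\supset W$.

Since $Ah\notin L$, the new type has rank greater than $k$ and is good. For a sufficiently small $\varepsilon$ in the sequence, and for $(h_1,h_1')\in\Omega$ near $(h,h')$, we obtain
$$\varepsilon^2E(h_1,h_1')=E(p+\varepsilon h_1,p'+\varepsilon h_1')\ge0.$$
This proves (10). Fix one $\eta\in(0,1)$ that works for all bad types of rank $k$.

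*The fold.* Let $Y$ be the union of the subspaces $L$ of these types. Let $\rho(u)$ be the distance from $u$ to $Y$ in a polyhedral norm lying between $(1-\eta/8)|\cdot|$ and $(1-\eta/16)|\cdot|$. Then $\rho$ is homogeneous and PL, with Lipschitz constant below one. Lemma 7 gives $|u|^2-\rho(u)^2=|w(u)|^2$, so $\Phi=(\rho,w)$ is a fold. Completing a short map by further coordinates is a standard device in isometric embedding; see [12].

Choose hyperplanes through $0$ on whose chambers $\Phi$ is linear. Call $u_0\in L$ *generic* if it lies in no other of the subspaces forming $Y$, and on none of these hyperplanes except those containing $L$. For generic $u_0$ and small $l\in L$, $y\perp L$,
$$\Phi(u_0+l+y)=\Phi(u_0)+Rl+\pi(y),$$
where $R$ is a linear isometry, $\pi(y)\perp RL$ and $|\pi(y)|=|y|$. The first coordinate of $\pi(y)$ is at least $(1-\eta/8)|y|$. Hence
$$2\,\pi(y)\cdot\pi(y')\ge(2-\eta)|y||y'|.$$
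Near a bad zero of rank $k$ with $Ap$ generic, this gives
$$E_\Phi(p+h,p'+h')\ge E(h,p')+E(p,h')+E^\sharp(h,h').$$
By (10) and (H), the right side is nonnegative for small $h,h'$.

For every zero that remains bad, $Ap$ therefore lies in a finite union of subspaces of dimension below $k$. The same is then true of $\Phi(Ap)$. Since the zeros of a new type form a convex set, every new bad type has rank below $k$. For $k=0$ none remains. ∎

**Passing to cones.** Let $\hat\sigma$ be the closed cone over $\sigma\times\{1\}$, and write $s$ for the last coordinate of $\xi\in\hat\sigma$. Extend $z$ linearly to $\hat\sigma$, and extend the function $E$ of (8) bilinearly to $\hat\sigma\times\hat\sigma'$. Put
$$Q_0(\xi,\xi')=E(\xi,\xi')+|z\xi-z\xi'|^2.$$
We show in three steps that $A\xi=(z\xi,K_1s)$ and $A'\xi'=(z\xi',K_1s')$ define a test for large $K_1$. Let $\Lambda$ be the part of $\hat\sigma\times\hat\sigma'$ where $s=s'$.

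*(a) On $\Lambda$ we have $Q_0\ge|z\xi-z\xi'|^2/\nu$.* Let $u(\theta)=z(x+\theta(x'-x))$. Convexity gives
$$\Delta(x,x')\ge\int_0^12(1-\theta)|u'(\theta)|^2\,d\theta\ge\frac1\nu\max_\theta|u(\theta)-u(0)|^2.\tag{11}$$
For the second inequality, note that each of the at most $\nu$ linear pieces of $u$ contributes at least the square of its increment. Statement (a) follows by homogeneity and continuity.

*(b) At a zero $(\xi,\xi')$ of $Q_0$ in $\Lambda$ we have $E(\xi,\cdot)\ge0$ on $\hat\sigma'$ and $E(\cdot,\xi')\ge0$ on $\hat\sigma$.* By (a), $z\xi=z\xi'=:e$ and $E(\xi,\xi')=0$.

If $s>0$, normalize $\xi=(x,1)$ and $\xi'=(x',1)$. The affine function $E(x,\cdot)$ vanishes at $x'$ and is at least $-|z(\cdot)-z(x')|^2$ on $\sigma'$. Hence it is nonnegative on $\sigma'$. The same argument applies to $E(\cdot,x')$.

Now let $\xi=(v,0)$ and $\xi'=(v',0)$. Fix $x\in\sigma$ and $x'\in\sigma'$, and put $\alpha=E(\xi,(x',1))$ and $\beta=E((x,1),\xi')$. We must show that $\alpha,\beta\ge0$. By continuity we may assume that for every $r\in\mathbb N$ the segment from $x+rv$ to $x'+rv'$ has its ends in the interiors of cells and crosses walls one at a time. For this segment, (8) gives
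$$\Delta=r(\alpha+\beta)+O(1).$$

At the $j$-th crossing, at time $\theta_j$, the affine formula for $(t,z)$ changes by $a_j(\cdot)(\gamma_j,b_j)$. Here $a_j$ is the signed distance to the wall, positive on the far side, and $(\gamma_j,b_j)$ belongs to a fixed finite set. Put $w_j=a_j(x'+rv')>0$, and let $u(\theta)$ denote $z$ along the segment. Equation (8), the identity $E(\xi,\xi')=0$ and Taylor's formula give
$$\alpha=2\sum_jw_j\,e\cdot b_j,\qquad \Delta=\int_0^12(1-\theta)|u'|^2d\theta+\sum_jw_j\kappa_j,$$
where $\kappa_j=\gamma_j+2u(\theta_j)\cdot b_j$. By convexity $\kappa_j\ge0$.

By (11), $\varrho:=\max_\theta|u(\theta)-re|=O(\sqrt r)$. For large $r$, the inequalities $\kappa_j\ge0$ therefore force $e\cdot b_j\ge0$ for all $j$. Thus $\alpha\ge0$, and the crossings with $e\cdot b_j>0$ have total weight $O(1)$. Moreover,
$$r\beta+O(1)=\Delta-r\alpha=\int_0^12(1-\theta)|u'|^2d\theta+\sum_jw_j\big(\gamma_j+2(u(\theta_j)-re)\cdot b_j\big).$$
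The terms with $e\cdot b_j=0$ are nonnegative, and the other terms sum to at least $-O(1+\varrho)$. By (11) the integral is at least $(\varrho-|z(x)|)_+^2/\nu$. The right side is thus bounded below independently of $r$, so $\beta\ge0$.

*(c) The test condition.* Let $s'=s+\delta$ with $\delta\ge0$; the case $s\ge s'$ is symmetric. The cell $\sigma'$ is the sum of a polytope and its recession cone. So $\xi'=\xi''+\delta\xi_0$, where $(\xi,\xi'')\in\Lambda$ and $\xi_0=(x_0,1)$ with $x_0$ in that polytope.

For a vertex $x_0$, consider the polyhedron $\{(\xi,\xi'')\in\Lambda:E(\xi,\xi_0)=-1\}$. If it is nonempty, $Q_0$ attains its infimum there by the Frank–Wolfe theorem, and the infimum is positive by (b). By homogeneity, and then by taking convex combinations of vertices,
$$E(\xi,\xi_0)\ge-K\sqrt{Q_0(\xi,\xi'')}$$
for all $x_0$ in the polytope. Expanding $Q_0$, using (a) and enlarging $K$, we get
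$$Q_0(\xi,\xi')\ge Q_0(\xi,\xi'')-K\delta\sqrt{Q_0(\xi,\xi'')}\ge\tfrac12Q_0(\xi,\xi'')-\tfrac12K^2\delta^2 .$$
For $K_1>K$, the form $Q=Q_0+K_1^2\delta^2$ is therefore nonnegative. It vanishes only if $\delta=0$ and $z\xi=z\xi'$. This is the test condition.

Take one $K_1$ for all pairs of cells and apply Lemma 14. Put $\tilde z(x)=\Phi(z(x),K_1)$ and $\tilde t=t-K_1^2$. Then $c=\tilde t+|\tilde z|^2$ and $|\tilde z(x)-\tilde z(x')|^2\le\Delta(x,x')$. The function (8) formed with $(\tilde t,\tilde z)$ is thus nonnegative, and $c$ is representable. ∎

## B Proof of Theorem 9

If (3) holds, then $z$ is constant along any chain of flat segments. A shortest chain therefore has at most two vertices in each cell, and the flat diameter is finite.

Conversely, assume that the flat diameter is finite. By Theorem 5 it suffices to establish (3).

*Collapsing flat directions.* Triangulate $X$ so that $c$ is quadratic on each maximal simplex $\sigma$. Write its quadratic part as $|\pi_\sigma x|^2$ with $\pi_\sigma$ linear. Let $Y$ be the disjoint union of the polytopes $\pi_\sigma(\sigma)$. The maps
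$$\pi_\sigma x\mapsto\pi_{\sigma'}x,\qquad x\in\sigma\cap\sigma',$$
are well-defined partial isometries of $Y$. They generate an equivalence relation. Two points are equivalent exactly if their preimages are joined by a chain of flat segments.

By assumption, equivalent points are related by a composition of boundedly many generators. Let $\varphi_i$ be the finitely many compositions up to that length. Each is an affine isometry defined on a polytope. The family contains the identities and is closed under inversion.

*An invariant triangulation.* Triangulate $Y$ so that the domains of all $\varphi_i$ are subcomplexes. Put two points in the same *class* if each $\varphi_i$ is either undefined at both or sends both into the same open simplex. Each class is the relative interior of a polytope, and its boundary is a union of classes.

Each $\varphi_i$ maps any class $C$ in its domain onto a class. Indeed, $\varphi_j\varphi_i$ is defined either everywhere or nowhere on $C$. If it is defined, it agrees at each point with some $\varphi_l$. Since $C$ is convex and the family is finite, it agrees with a single $\varphi_l$ on all of $C$. So $\varphi_i(C)$ lies in one class. The same argument for $\varphi_i^{-1}$ gives equality.

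Triangulate the classes in order of increasing dimension by coning from their centroids. Label each centroid by the dimension of its class. The $\varphi_i$ map simplices of this triangulation isometrically onto simplices and preserve labels.

*The quotient.* Call two simplices equivalent if a composition of the $\varphi_i$ maps one onto the other. Form a simplicial complex whose vertices are the equivalence classes $[s]$ of simplices, and whose simplices are the sets $\{[s_0],\dots,[s_k]\}$ with $s_0\subsetneq\dots\subsetneq s_k$.

Give the edge $\{[s_0],[s_1]\}$ the distance between the barycenters of $s_0$ and $s_1$. This is well defined because a face of $s_1$ is determined by its labels. The natural map from the barycentric subdivision of $Y$ to this complex is isometric on each simplex and invariant under all $\varphi_i$.

Composing it with the map of Theorem 6 gives an invariant map $w$ on $Y$ that is isometric on each simplex of a subdivision. By invariance, $z=w\circ\pi_\sigma$ on $\sigma$ defines a PL map on $X$. On each of its cells,
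$$|z(x)-z(x')|^2=|\pi_\sigma(x-x')|^2,$$
so $c-|z|^2$ is affine there. This proves (3). ∎
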